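\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\e}{\mathbf e}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Sharp Residual Ratios of Newton-Type Optimal Thresholding Algorithms for Small Restricted Isometry Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meng and Zhao proposed three Newton-type optimal thresholding algorithms, NTOT, NTROT and NTROTP, for $k$-sparse least squares. We study how close they come to the optimal value. Let $\delta$ bound the restricted isometry constant of order $4k$, and let the preconditioner $\lambda(AA^T+\epsilon I)^{-1}$ lie within $\delta^2$ of the identity, as it does for $\lambda=\epsilon+\sigma_m^2$ and large $\epsilon$. As $\delta\to0$, the worst-case ratio of the lower limit of the squared residual to the optimal value is $1+2\delta^2+O(\delta^3)$ for NTOT, $5/4+O(\delta)$ for NTROT, and $1+3\delta+O(\delta^{3/2})$ for NTROTP. Hard thresholding pursuit with the same direction also has the coefficient $3$. For every $\delta\in(0,1)$ and every factor below $(1+\delta)/(1-\delta)^2$, we construct an instance on which NTROTP, started at zero, always misses the optimum by that factor under all parameter schedules with $\lambda\le\epsilon+\sigma_m^2$. Deleting the upper bounds on the weights in the convex subproblem lowers the ratio to $1+2\delta+O(\delta^2)$. Unless P $=$ NP, no polynomial-time algorithm improves the coefficient $2$.
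\end{abstract}

\section{Introduction}

Given a matrix $A\in\mathbb R^{m\times n}$ with $m<n$, data $y$ and a sparsity level $k$, consider the problem
\begin{equation}\label{prob}
f^*=\min_x\{f(x):=\|y-Ax\|_2^2:\ \|x\|_0\le k\}.
\end{equation}
It underlies both compressed sensing and subset selection, and it is NP-hard \cite{Nat}.

A thresholding method for \eqref{prob} moves from the current iterate to a dense vector $u$ and then selects $k$ indices. Hard thresholding \cite{BD,Fou} takes the $k$ largest magnitudes, without consulting $f$. Zhao \cite{Zhao} (see also \cite{ZL}) proposed instead to minimize $f(u\otimes w)$, where $\otimes$ is the entrywise product, over the $0$-$1$ vectors $w$ with $k$ ones. The relaxed version minimizes over their convex hull
\[
\mathcal P=\{w:\ \e^Tw=k,\ 0\le w\le\e\},\qquad \e=(1,\dots,1)^T .
\]
Meng and Zhao \cite{MZ} combined these selections with a regularized Newton direction, which they had used earlier in the hard thresholding pursuit NSHTP \cite{MZ0}. This gave an exact algorithm (NTOT), a relaxed one (NTROT) and a relaxed one with a least-squares step (NTROTP). They proved error bounds under the restricted isometry conditions $\delta_{2k}<0.5349$, $\delta_{3k}<0.2119$ and $\delta_{3k}<0.2$, respectively.

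Optimal thresholding is designed to reduce $f$, but these bounds say little about $f$ when $f^*>0$. Their noise constants are at least $2$, so the triangle inequality turns them into bounds no better than $9f^*$, however small the isometry constants are. In particular, they do not show whether the quadratic program solved in each iteration selects better indices than sorting does.

We answer this question in the worst case. Suppose that $\delta_{4k}\le\delta$ and that the Newton preconditioner is within $\delta^2$ of the identity. As $\delta\to0$, the supremum of $\liminf_p f(x^p)/f^*$ is as follows.
\begin{center}
\begin{tabular}{llcl}
\toprule
Algorithm & Selection & Least-squares step & Worst-case ratio\\
\midrule
NTOT & $0$-$1$ weights & no & $1+2\delta^2+O(\delta^3)$\\
NTROT & $w\in\mathcal P$ & no & $5/4+O(\delta)$\\
NTROTP & $w\in\mathcal P$ & yes & $1+3\delta+O(\delta^{3/2})$\\
NSHTP & largest magnitudes & yes & $1+3\delta+O(\delta^2)$\\
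NTGP & $\e^Tw=k,\ w\ge0$ & yes & $1+2\delta+O(\delta^2)$\\
\bottomrule
\end{tabular}
\end{center}
Thus the exact operator gains a full order in $\delta$ over hard thresholding, and its convex hull relaxation loses all of this gain. The last row is NTROTP with the constraint $w\le\e$ deleted. This looser relaxation has a strictly smaller ratio. We complement the table by showing that any ratio below $(1+\delta)/(1-\delta)$ is NP-hard to guarantee. So the coefficient $3$ of NTROTP can be improved to $2$, and no further in polynomial time unless P $=$ NP.

Earlier guarantees for the objective mostly allow more than $k$ nonzero entries \cite{LB,AS}, or measure the explained variance $\|y\|_2^2-f(x)$ \cite{DK}. Liu and Barber \cite{LB} compare thresholding operators in the first of these settings. Computational lower bounds were given by Foster, Karloff and Thaler \cite{FKT} for general matrices, and by Lin, Mirrokni and Woodruff \cite{LMW} for the extra sparsity needed at large condition numbers, under a small-set expansion hypothesis. Here the sparsity level stays at $k$ and the restricted condition number tends to one. The subproblem of NTGP is Breiman's nonnegative garrote \cite{Bre} with an equality budget. Our analysis uses the $k$-support norm \cite{AFS} and, like \cite{CZ}, writes a dense vector as an average of sparse ones. The hardness proof builds on \cite{GRSW,BRS}.

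Section 2 describes the algorithms and states the main theorem. Section 3 proves the upper bounds, and Section 4 gives the matching examples and the hardness result.

\section{Algorithms}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_1\ge\dots\ge\sigma_m$ for the singular values of $A$. For an index set $R$, the vector $a_R$ agrees with $a$ on $R$ and vanishes on the complement $\overline R$. By $\mathcal L_k(a)$ we mean a set of $k$ indices of largest magnitude. Ties here and in all subproblems may be broken arbitrarily.

Given $\epsilon,\lambda>0$, every algorithm starts its iteration with
\[
u^p=x^p+\lambda(A^TA+\epsilon I)^{-1}A^T(y-Ax^p)=x^p+A^TW(y-Ax^p),\qquad W:=\lambda(AA^T+\epsilon I)^{-1}.
\]
A \emph{pursuit step} on a set $S^{p+1}$ takes for $x^{p+1}$ the minimizer of $f$ among vectors supported in $S^{p+1}$. The iteration is completed as follows.
\begin{itemize}
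\item NTOT: $x^{p+1}=(u^p)_R$, where $R$ minimizes $f((u^p)_R)$ subject to $|R|=k$.
\item NTROT: let $w^p$ minimize $f(u^p\otimes w)$ over $\mathcal P$, put $S^{p+1}=\mathcal L_k(u^p\otimes w^p)$, and set $x^{p+1}=(u^p\otimes w^p)_{S^{p+1}}$.
\item NTROTP: find $S^{p+1}$ as in NTROT and take a pursuit step.
\item NSHTP: take a pursuit step on $S^{p+1}=\mathcal L_k(u^p)$.
\item NTGP (Newton-type garrote pursuit): proceed as in NTROTP, with $\mathcal P$ replaced by $\mathcal P_+=\{w:\ \e^Tw=k,\ w\ge0\}$.
\end{itemize}

Recall from \cite{CT} that the restricted isometry constant $\delta_j$ is the maximum of $|\|Aa\|^2-1|$ over $j$-sparse unit vectors $a$.

\begin{definition}
The residual ratio $\mathcal R(\delta)$ of an algorithm is the supremum of $\liminf_{p\to\infty}f(x^p)/f^*$ over all instances with $n\ge4k$, $\delta_{4k}\le\delta$ and $f^*>0$, all parameters with $\|I-W\|\le\delta^2$, all initial points and all ways of breaking ties.
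\end{definition}

The condition on $W$ holds when $\epsilon\ge\sigma_1^2/\delta^2$ and $\lambda=\epsilon+\sigma_m^2$, which is the largest stepsize admitted in \cite{MZ}.

\begin{theorem}\label{main}
As $\delta\to0$,
\begin{gather*}
\mathcal R_{\rm NTOT}(\delta)=1+2\delta^2+O(\delta^3),\qquad \mathcal R_{\rm NTROT}(\delta)=\tfrac54+O(\delta),\\
\mathcal R_{\rm NTROTP}(\delta)=1+3\delta+O(\delta^{3/2}),\qquad \mathcal R_{\rm NSHTP}(\delta)=1+3\delta+O(\delta^2),\\
\mathcal R_{\rm NTGP}(\delta)=1+2\delta+O(\delta^2).
\end{gather*}
\end{theorem}

The upper bounds follow from Theorems \ref{t:ot}--\ref{t:rotp} with $\omega=\delta^2$. The lower bounds follow from Theorems \ref{t:ex} and \ref{t:ex2}.

\section{Theoretical Analysis}

Throughout this section we assume that
\begin{equation}\label{H}
n\ge4k,\quad f^*>0,\quad \delta_{4k}\le\delta,\quad \|I-W\|\le\omega,\quad \delta>0,\quad \gamma:=\delta+\omega\le\gamma_0,
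\end{equation}
where $\gamma_0$ is a sufficiently small absolute constant. All constants in $O(\cdot)$ are absolute. Put
\[
f_p=f(x^p),\qquad E=A^TA-I,\qquad q(a)=\ip{Ea}{a},\qquad \Phi(a)=a+A^T(y-Aa)=A^Ty-Ea .
\]
Expanding $f$ about any point $\bar x$ gives
\begin{equation}\label{id}
f(a)-f(a')=\|a-\Phi(\bar x)\|^2-\|a'-\Phi(\bar x)\|^2+q(a-\bar x)-q(a'-\bar x).
\end{equation}

Let $\|a\|_{(k)}=\|a_{\mathcal L_k(a)}\|$ and let $\|\cdot\|_*$ be the dual norm, whose unit ball is the convex hull of the $k$-sparse unit vectors \cite{AFS}. We use the following standard facts.
\begin{itemize}
\item[(N1)] $\|a\|_{(k)}\le\|a\|\le\|a\|_*$. If $a$ is $jk$-sparse, then $\|a\|_*\le\sqrt j\|a\|\le j\|a\|_{(k)}$.
\item[(N2)] $|\ip{Ea}{a'}|\le\delta\|a\|\|a'\|$ if the two supports together contain at most $4k$ indices. By convexity and duality, all $a$ and $r$ satisfy $\|Ea\|_{(k)}\le\delta\|a\|_*$, $\|Aa\|\le\sqrt{1+\delta}\|a\|_*$ and $\|A^Tr\|_{(k)}\le\sqrt{1+\delta}\|r\|$.
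\item[(N3)] If $0\le\pi\le\e$ and $\e^T\pi\le j$ for an integer $j$, then $\pi$ is the mean of a random $0$-$1$ vector with at most $j$ ones. For $j=k$ this implies $\|a\otimes\pi\|_*\le\|a\|_{(k)}$.
\end{itemize}

Fix a solution $x^*$ of \eqref{prob} and a $k$-set $S$ containing its support. The vector $b=\Phi(x^*)$ satisfies $b_S=x^*$ and $b_{\overline S}=A^T(y-Ax^*)$. For an iteration $p\ge1$, abbreviate
\[
x=x^p,\qquad u=u^p,\qquad F=f_p,\qquad T'=S^{p+1},
\]
and let $T$ be the $k$-set selected in the preceding iteration. We have $\|A(x-x^*)\|\le2\sqrt F$, $u-\Phi(x)=A^T(W-I)(y-Ax)$ and $\Phi(x)-b=-E(x-x^*)$. Hence
\begin{equation}\label{basic}
\begin{gathered}
\|u-\Phi(x)\|_{(k)}\le\omega\sqrt{(1+\delta)F},\qquad \|u-b\|_{(k)}=O(\gamma\sqrt F),\\
\|x-x^*\|+\|u-x\|_{(k)}+\|u_{\overline S}\|_{(k)}=O(\sqrt F).
\end{gathered}
\end{equation}
For the three pursuit algorithms, $x=\Phi(x)_T$ and $x^{p+1}=\Phi(x^{p+1})_{T'}$. Therefore
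\begin{equation}\label{purs}
\|x-u_T\|=O(\omega\sqrt F),\qquad\text{and}\qquad \|x^{p+1}-u_{T'}\|=O(\gamma\sqrt F)\ \text{ if } f_{p+1}=O(F).
\end{equation}

Call a $k$-set $R$ \emph{near} if $\|u_R-u_S\|=O(\sqrt F)$. This term will be applied only to $S$, $T$ and $T'$. The first two are near by \eqref{basic}.

\begin{lemma}\label{l:basic}
\emph{(i)} If $\|a-x\|_*+\|a'-x\|_*=O(\sqrt F)$, then
$f(a)-f(a')=\|a-u\|^2-\|a'-u\|^2+O(\gamma F)$. In particular, $f(u_S)\le f^*+O(\gamma F)$ and $f(u_T)\le F+O(\gamma F)$.

\emph{(ii)} If $R$ is near, $0\le\pi\le\e$ and $\e^T\pi\le4k$, then $\sum_{i\notin R}\pi_iu_i^2\le f(u_R)+O(\gamma F)$.

\emph{(iii)} If $R$ and $R'$ are near, then $\|u_R-u_{R'}\|^2\le f(u_R)+f(u_{R'})+O(\gamma F)$.
\end{lemma}
\pf For (i), take $\bar x=x$ in \eqref{id}. Replacing $\Phi(x)$ by $u$ costs $O(\omega F)$, and the $q$-terms are $O(\delta F)$. For (ii), by (N3) it suffices to bound $\|u_\Lambda\|^2$ for $\Lambda\subseteq\overline R$ with $|\Lambda|\le4k$. Since $\|u_\Lambda\|\le\|u_{S\setminus R}\|+2\|u_{\overline S}\|_{(k)}=O(\sqrt F)$, part (i) gives
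\[
0\le f(u_{R\cup\Lambda})=f(u_R)-\|u_\Lambda\|^2+O(\gamma F).
\]
For (iii), apply (ii) to $R$ with $\pi=\e_{R'}$ and to $R'$ with $\pi=\e_R$. \eop

\subsection{Analysis of NTOT and NSHTP}

\begin{theorem}\label{t:ot}
Under \eqref{H},
\begin{align*}
\limsup_p f_p/f^*&\le1+(\sqrt2\,\delta+\omega)^2+O(\gamma^3)&&\text{for NTOT},\\
\liminf_p f_p/f^*&\le1+3\delta+O(\omega+\delta^2)&&\text{for NSHTP}.
\end{align*}
\end{theorem}
\pf Scale $y$ and the iterates so that $f^*=1$. For NTOT,
\begin{equation}\label{ot}
f_{p+1}\le f(u_S)=1+\|A(u-b)_S\|^2\le1+(1+\delta)\Big(\delta\|x-x^*\|+\omega\sqrt{(1+\delta)F}\Big)^2 .
\end{equation}
Thus $f_{p+1}\le1+O(\gamma^2f_p)$, so $F=1+O(\gamma^2)$ for large $p$. If $\hat x$ minimizes $f$ on $T$, then $\|A(x-\hat x)\|^2=F-f(\hat x)=O(\gamma^2)$. Since $\Phi(x)_T-x=(A^TA(\hat x-x))_T$, we get $\|u_T-x\|=O(\gamma)$. Lemma \ref{l:basic}(iii) now gives $\|x-x^*\|\le\sqrt2+O(\gamma)$. Substituting in \eqref{ot} proves the first bound.

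For NSHTP, $\|u_{S\setminus T'}\|\le\|u_{T'\setminus S}\|$, so $T'$ is near. Also $\|u_{T'}-u\|\le\|x^*-u\|$. By \eqref{id} with $\bar x=x$,
\[
f_{p+1}\le f(u_{T'})\le1+q(u_{T'}-x)-q(x^*-x)+O(\omega F).
\]
Hence $F=1+O(\gamma)$ for large $p$. Put $d_p=x^p-x^*$. By \eqref{purs}, $f_{p+1}-1$ is at most $O(\omega+\delta^2)$ plus
\[
q(d_{p+1}-d_p)-q(d_p)=\tfrac34q(d_{p+1}-d_p)-\tfrac14q(d_{p+1}+d_p)+\tfrac12\big(q(d_{p+1})-q(d_p)\big).
\]
The first two terms on the right sum to at most $\frac\delta2(\|d_{p+1}-d_p\|^2+\|d_{p+1}\|^2+\|d_p\|^2)$. By Lemma \ref{l:basic}(iii) and \eqref{purs}, each of these squared norms is at most $2+O(\gamma)$. The last term telescopes when we average over $p$. \eop

\subsection{Analysis of NTROT}

The next three lemmas apply to NTROT, NTROTP and NTGP. Let $w$ minimize $f(u\otimes w)$ over $\mathcal P$ or over $\mathcal P_+$, and put
\[
z=u\otimes w,\qquad v=\Phi(z),\qquad \xi=v-u,\qquad T'=\mathcal L_k(z).
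\]

\begin{lemma}\label{l:qp}
We have $\|z-u_S\|_*=O(\sqrt F)$ and $\|\xi\|_{(k)}=O(\gamma\sqrt F)$, and $T'$ is near. Every near set $R$ satisfies
\begin{equation}\label{vi}
\|z-u_R\|^2\le\sum_{i\notin R}u_i^2w_i+O(\gamma F).
\end{equation}
\end{lemma}
\pf The weight vector $\e_R$ is feasible, so $\ip{v-z}{z-u_R}\ge0$. Equivalently,
\begin{equation}\label{vi0}
\|z-u_R\|^2\le\ip{u_{\overline R}+\xi}{z-u_R}.
\end{equation}
Let $h=z-u_S$. The set $S\cup\{i:w_i>1\}$ has at most $2k$ elements. Using (N1) on it and (N3) off it gives $\|h\|_*\le\sqrt2\|h\|+\|u_{\overline S}\|_{(k)}$. From $\xi=\Phi(x)-u-E(z-x)$ we get $\|\xi\|_{(k)}\le\delta\|h\|_*+O(\gamma\sqrt F)$. So \eqref{vi0} with $R=S$ yields
\[
\|h\|_*^2\le4\delta\|h\|_*^2+O(\sqrt F)\|h\|_*+O(F),
\]
which proves the first two claims. Next,
$\|u_{S\setminus T'}\|\le\|h\|+\|z_{S\setminus T'}\|\le\|h\|+\|z_{T'\setminus S}\|\le2\|h\|$,
so $T'$ is near. Finally, \eqref{vi} follows from \eqref{vi0}. \eop

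Let $K=\{i:w_i=1\}$ for $\mathcal P$, and $K=\emptyset$ for $\mathcal P_+$. The optimality conditions give a multiplier $\nu$ with
\begin{equation}\label{kkt}
u_i(v_i-z_i)\ge\nu\ \text{ if } w_i>0,\qquad u_i(v_i-z_i)\le\nu\ \text{ if } i\notin K.
\end{equation}
Note that $u_i(v_i-z_i)=u_i^2(1-w_i)+u_i\xi_i$. At least $k$ indices have $w_i\le\frac12$, and each of them gives $\nu\ge-\xi_i^2/2$. Hence
\begin{equation}\label{nu}
k\nu\ge-\tfrac12\|\xi\|_{(k)}^2 .
\end{equation}

Put $t=\min_{i\in T'}|z_i|$. If $\nu>0$, let $\tau$ be the positive root of $\tau^2-t\tau=\nu$ and let $\theta=\nu/(\tau^2+\nu)$. If $\nu\le0$, let $\tau=t$ and $\theta=0$. In both cases $\tau\ge t$, $\tau^2\ge\nu$ and $0\le\theta\le\frac12$. Define
\[
c=\theta u+(1-\theta)v=u+(1-\theta)\xi .
\]
The following lemma is the key step. Up to second-order errors, selecting the largest entries of $z$ amounts to thresholding $c$ at level $\tau$, except where an upper bound on $w$ is active.

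\begin{lemma}\label{l:rank}
\emph{(i)} $\sum_{i\in T'}(\tau^2-c_i^2)_+=O(\gamma^2F)$.

\emph{(ii)} If $i\notin T'\cup K$, then $c_i^2\le\tau^2+2\xi_i^2$.

\emph{(iii)} If $i\in K\setminus T'$, then $|u_i|\le t$, $\theta|u_i|\le|\xi_i|$ and $c_i^2\le\tau^2+2(1-\theta)u_i\xi_i+\xi_i^2$.
\end{lemma}
\pf Changing signs coordinatewise, assume $u\ge0$. Then $z\ge0$ and $c_i\ge-|\xi_i|$. In (iii), $u_i=z_i\le t\le\tau$ gives the first and last claims. For the middle one, if $\nu>0$, then $\nu\le u_i\xi_i$ implies $\theta u_i\le\nu u_i/\tau^2\le|\xi_i|$.

Suppose that $\nu\le0$, so $c=v$. For $i\in T'$ we have $t^2-v_i^2\le z_i^2-v_i^2\le2z_i(z_i-v_i)\le-2\nu w_i$, and \eqref{nu} gives (i). For $i\notin T'\cup K$, either $u_i=0$ and $v_i=\xi_i$, or $v_i\le z_i\le t$. This gives (ii).

Now suppose that $\nu>0$. If $i\in T'$ and $w_i>0$, then $u_i>0$ and $v_i\ge t+\nu/u_i$. Thus
\[
(\tau^2+\nu)c_i\ge\nu(u_i+\tau^2/u_i)+\tau^2t\ge2\nu\tau+\tau^2t=(\tau^2+\nu)\tau ,
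\]
and $i$ contributes nothing to (i). If $j>0$ indices of $T'$ have zero weight, then $t=0$ and $\tau^2=\nu$. Every index with positive weight has $z_i>0$ and so lies in $T'$. Hence $j=\sum_{w_i>0}(w_i-1)$, and \eqref{kkt} gives
\[
j\tau^2\le\sum_{w_i>1}(w_i-1)u_i\big(\xi_i-(w_i-1)u_i\big)\le\tfrac14\|\xi\|_{(k)}^2 .
\]
This proves (i).

In (ii) we may assume that $c_i>\tau$. Put $\alpha=u_i-\tau$ and $\beta=v_i-\tau$. Since $z_i\le t$, we have $(\tau+\alpha)(\nu/\tau+\beta)=u_i(v_i-t)\le\nu$. Therefore
\[
0<\tau(c_i-\tau)\le\frac{\tau^2+\nu}{\tau}(c_i-\tau)=\frac{\nu\alpha}{\tau}+\tau\beta\le-\alpha\beta\le\frac{\xi_i^2}{4}.
\]
So $\alpha$ and $\beta$ have opposite signs, whence $c_i-\tau\le|\xi_i|$. It follows that $c_i^2-\tau^2\le\frac32\xi_i^2$. \eop

Let $V=(T'\triangle S)\cup(T'\triangle T)$, where $\triangle$ denotes symmetric difference, and let $\Delta=F-f^*+\gamma F$.

\begin{lemma}\label{l:flat}
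We have $f(u_{T'})\le f^*+O(\gamma F)$ and $\sum_{i\in V}|u_i^2-\tau^2|=O(\Delta)$.
\end{lemma}
\pf The three sets are near, so $\|u_V\|=O(\sqrt F)$. Hence $\sum_V|u_i\xi_i|$ and $\sum_V|c_i^2-u_i^2|$ are $O(\gamma F)$. By Lemma \ref{l:rank},
\[
\sum_{i\in V\cap T'}(\tau^2-u_i^2)_++\sum_{i\in V\setminus T'}(u_i^2-\tau^2)_+=O(\gamma F).
\]
For $R\in\{S,T\}$ we have $|T'\setminus R|=|R\setminus T'|$, so Lemma \ref{l:basic}(i) gives
\[
\sum_{i\in T'\triangle R}|u_i^2-\tau^2|=\|u_{T'}\|^2-\|u_R\|^2+O(\gamma F)=f(u_R)-f(u_{T'})+O(\gamma F).
\]
The left side is nonnegative, which for $R=S$ proves the first claim. The second follows from $f(u_{T'})\ge f^*$. \eop

\begin{theorem}\label{t:rot}
Under \eqref{H}, NTROT satisfies $\limsup_pf_p/f^*\le\frac54+O(\gamma)$.
\end{theorem}
\pf By Lemma \ref{l:basic}(i), $f_{p+1}=f(u_{T'})+\|(z-u)_{T'}\|^2+O(\gamma F)$. By \eqref{vi} with $R=T'$,
\[
\|(z-u)_{T'}\|^2\le\sum_{i\notin T'}u_i^2w_i(1-w_i)+O(\gamma F)\le\tfrac14f(u_{T'})+O(\gamma F).
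\]
The last step is Lemma \ref{l:basic}(ii) with $\pi_i=4w_i(1-w_i)$. Lemma \ref{l:flat} now gives $f_{p+1}\le\frac54f^*+O(\gamma f_p)$. \eop

\subsection{Analysis of NTGP and NTROTP}

We shall expand $f$ about $\bar x=\theta u_T+(1-\theta)z$. This vector may be dense, so we first write it as an average of sparse vectors. Let $U=S\cup T\cup T'$.

\begin{lemma}\label{l:sample}
There is a random vector $X$ with mean $\bar x$ that equals $\bar x$ on $U$ and has at most $k$ nonzero entries outside $U$, such that
\[
\EE\|X-u_R\|^2\le f^*+O(\Delta)\qquad\text{for } R\in\{S,T,T'\}.
\]
\end{lemma}
\pf Let $\Lambda=\{i\notin U:w_i\le1\}$, and let $j$ be the number of indices outside $U\cup\Lambda$. Then $\sum_\Lambda w_i\le k-j$. In the definition of $\bar x$, replace $w_\Lambda$ by a random $0$-$1$ vector with the same mean and at most $k-j$ ones. This defines $X$. Convexity and \eqref{vi} give
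\begin{equation}\label{var}
\EE\|X-u_R\|^2\le\theta\|u_T-u_R\|^2+(1-\theta)\sum_{i\notin R}u_i^2w_i+\sum_{i\in\Lambda}u_i^2w_i(1-w_i)+O(\gamma F).
\end{equation}

For $i\in T\setminus R$, \eqref{kkt} gives
\[
u_i^2w_i\le(u_iv_i-\nu)_+\le\tau^2-\nu+|u_i^2-\tau^2|+|u_i\xi_i| .
\]
If $\nu\ge0$, then $(1-\theta)(\tau^2-\nu)=(1-2\theta)\tau^2$. If $\nu<0$, the same holds up to the term $-\nu$, whose sum over $T\setminus R$ is $O(\gamma^2F)$ by \eqref{nu}. Since $T\triangle R\subseteq V$, Lemma \ref{l:flat} yields
\[
\theta\|u_T-u_R\|^2+(1-\theta)\sum_{i\in T\setminus R}u_i^2w_i\le|T\setminus R|\,\tau^2+O(\Delta)=\|u_{T\setminus R}\|^2+O(\Delta).
\]

An index $i\notin R\cup T$ with $w_i\le1$ contributes at most $u_i^2\min\{1,2w_i\}$ to \eqref{var}. One with $w_i>1$ contributes at most $u_i^2w_i\le u_i^2+u_i\xi_i-\nu$. There are at most $k$ indices of the second kind, so their terms $u_i\xi_i-\nu$ sum to at most $O(\gamma F)$.

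Thus \eqref{var} is at most $\sum_{i\notin R}\pi_iu_i^2+O(\Delta)$, where $\pi_i=1$ on $T$ and $\pi_i=\min\{1,2w_i\}$ elsewhere. Since $\e^T\pi\le3k$ and $f(u_R)\le f^*+O(\Delta)$, Lemma \ref{l:basic}(ii) completes the proof. \eop

Put $h=X-u_T$, $h'=X-u_{T'}$, $h^*=X-u_S$ and $J=(S\cap K)\setminus T'$. In each realization, the vectors $h,h',h^*,u_J$ are supported in a common set of at most $4k$ indices.

\begin{lemma}\label{l:step}
For NTGP and NTROTP,
\[
f_{p+1}-f^*\le\EE\big[q(h')-q(h^*)-2\ip{Eu_J}{h}\big]+O((\omega+\delta^2)F).
\]
\end{lemma}
\pf By \eqref{basic} and \eqref{purs}, the vector $r=u-\Phi(u_T)$ has $\|r\|_{(k)}=O(\omega\sqrt F)$. Since $\Phi$ is affine,
\[
c=\Phi(\bar x)+\theta r,\qquad (1-\theta)\xi=-E(\bar x-u_T)-(1-\theta)r .
\]
We have $f_{p+1}\le f(c_{T'})$ and $\|x^*-c\|\ge\|c_{\overline S}\|$. So \eqref{id} gives
\[
f_{p+1}-f^*\le\|c_S\|^2-\|c_{T'}\|^2+q(c_{T'}-\bar x)-q(x^*-\bar x)+O(\omega F).
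\]
By Lemma \ref{l:rank},
\[
\|c_S\|^2-\|c_{T'}\|^2\le2(1-\theta)\ip{u_J}{\xi}+O(\gamma^2F)=-2\,\EE\ip{Eu_J}{h}+O((\omega+\gamma^2)F).
\]
Both arguments of $q$ have $\|\cdot\|_*$-norm $O(\sqrt F)$. Replacing $c_{T'}$ by $u_{T'}$ and $x^*$ by $u_S$ therefore costs $O(\delta\gamma F)$. Finally, $q(h')-q(h^*)$ is affine in $X$, so its mean is $q(u_{T'}-\bar x)-q(u_S-\bar x)$. \eop

\begin{theorem}\label{t:gp}
Under \eqref{H}, NTGP satisfies
\[
f_{p+1}-f^*\le\big(2\delta+O(\omega+\delta^2)\big)f^*+O(\gamma)(f_p-f^*)\qquad(p\ge1).
\]
In particular, $\limsup_pf_p/f^*\le1+2\delta+O(\omega+\delta^2)$.
\end{theorem}
\pf Here $J=\emptyset$. By (N2) and Lemma \ref{l:sample}, $\EE[q(h')-q(h^*)]\le2\delta(f^*+O(\Delta))$. Apply Lemma \ref{l:step}. \eop

For NTROTP, bounding the term with $u_J$ directly would give the coefficient $4$. The sharp coefficient requires cancellation between consecutive iterations.

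\begin{theorem}\label{t:rotp}
Under \eqref{H}, NTROTP satisfies $\liminf_pf_p/f^*\le1+3\delta+O(\omega+\delta^{3/2})$.
\end{theorem}
\pf Scale so that $f^*=1$. By Lemma \ref{l:flat}, $f_{p+1}\le1+O(\gamma f_p)$. Hence $F=1+O(\gamma)$ and $\Delta=O(\gamma)$ for large $p$. Lemmas \ref{l:sample} and \ref{l:step} then give
\[
f_{p+1}-1\le2\delta+2\delta\|u_J\|+O(\omega+\delta^2).
\]
If $\|u_J\|\le\frac12$ for infinitely many $p$, we are done. So assume that $\|u_J\|>\frac12$ for all $p\ge p_0$, with $p_0$ large.

\emph{Step 1: little weight lies outside $T'$.} Lemma \ref{l:rank}(iii) gives $\theta=O(\gamma)$ and $kt^2\ge\frac14$. The definitions give $\nu_+=\theta\tau^2/(1-\theta)$ and $t=\tau(1-2\theta)/(1-\theta)$, so $\nu_+=O(\gamma t^2)$. For $i\in T'$ we have $|u_i|\ge t$, and \eqref{kkt} gives $1-w_i\le\nu_+/t^2+|\xi_i|/t$. Therefore
\begin{equation}\label{mass}
\sum_{i\notin T'}w_i=\sum_{i\in T'}(1-w_i)\le O(\gamma k)+\sqrt k\,\|\xi\|_{(k)}/t=O(\gamma k).
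\end{equation}

\emph{Step 2: $\bar x$ is almost independent of $p$.} Let hats denote quantities from iteration $p_0$, and put $\bar w=(w+\hat w)/2$. By (N2), (N3) and \eqref{basic}, replacing $u$ or $\hat u$ by $b$ changes $\sqrt{f(\,\cdot\otimes\pi)}$ by $O(\gamma)$ for every $\pi\in\mathcal P$. The values $f(z)$ and $f(\hat z)$ are $O(1)$. So are $f(b\otimes w)$, $f(b\otimes\hat w)$ and, by convexity, $f(b\otimes\bar w)$. Optimality of $w$ and $\hat w$ now gives
\[
\max\{f(b\otimes w),f(b\otimes\hat w)\}\le f(b\otimes\bar w)+O(\gamma).
\]
By the parallelogram law, $d=b\otimes(w-\hat w)$ satisfies $\|Ad\|^2=O(\gamma)$. Also $\|d-(z-\hat z)\|_*=O(\gamma)$, so $\|d\|_*=O(1)$ by Lemma \ref{l:qp}. Hence $\|d\|^2=\|Ad\|^2-q(d)=O(\gamma)$.

By \eqref{mass}, the numbers $|w_i-\hat w_i|$ with $i\notin S\cup T'\cup\hat T'$ sum to $O(\gamma k)$. Apart from the $k$ largest, each of them is $O(\gamma)$. By (N3), the part of $d$ on these remaining indices has $\|\cdot\|_*$-norm $O(\gamma)\|b_{\overline S}\|_{(k)}=O(\gamma)$. The rest of $d$ is $4k$-sparse. Thus $\|d\|_*=O(\sqrt\gamma)$, and since $\theta=O(\gamma)$,
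\begin{equation}\label{stable}
\|\bar x-\hat z\|_*=O(\sqrt\gamma).
\end{equation}

\emph{Step 3: telescoping.} We use the identity
\[
q(h')-2\ip{Eu_J}{h}=\tfrac12q(h'-h)+\ip{E(h'-2u_J)}{h}+\tfrac12\big(q(h')-q(h)\big).
\]
Since $h'-h=u_T-u_{T'}$, Lemma \ref{l:basic}(iii) bounds the first term by $\delta+O(\delta\gamma)$. On $J$ we have $h'_J=u_J-\theta u_{J\setminus T}$. Up to an error $O(\gamma)$, subtracting $2u_J$ therefore only reverses the signs of $h'$ on $J$, and $\|h'-2u_J\|\le\|h'\|+O(\gamma)$. By Lemma \ref{l:sample} and the Cauchy--Schwarz inequality, the second term has mean at most $\delta+O(\delta\gamma)$. So does $-q(h^*)$.

Put $\Psi_p=q(x^p-\hat z)$. By \eqref{purs} and \eqref{stable},
\[
\EE[q(h')-q(h)]=q(u_{T'}-\bar x)-q(u_T-\bar x)=\Psi_{p+1}-\Psi_p+O(\delta\sqrt\gamma).
\]
Since $\delta\sqrt\gamma=O(\omega+\delta^{3/2})$, Lemma \ref{l:step} becomes
\[
f_{p+1}-1\le3\delta+\tfrac12(\Psi_{p+1}-\Psi_p)+O(\omega+\delta^{3/2}).
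\]
The sequence $\Psi_p$ is bounded, so averaging over $p$ finishes the proof. \eop

\section{Lower Bounds}

Our examples are specified by a Gram matrix $G$. We complete it to a wide matrix on which the Newton direction is a multiple of the gradient direction for every $\epsilon$.

\begin{lemma}\label{l:frame}
Let $G\in\mathbb R^{d\times d}$ be symmetric with $\|G-I\|<1$, and let $L\ge2$ be an integer. There are matrices $A\in\mathbb R^{m\times(d+Lm)}$ with $AA^T=LI$ whose first $d$ columns have Gram matrix $G$, and for which the entries of $A^TA-\operatorname{diag}(G,I)$ tend to zero uniformly as $m\to\infty$.
\end{lemma}
\pf Choose orthogonal $m\times m$ matrices $Q_1,\dots,Q_L$ such that all entries of $Q_i$ and of $Q_i^TQ_j$, $i\ne j$, tend to zero uniformly. Independent Haar matrices have this property, since these entries are $O(\sqrt{\log m/m})$ with high probability. Let $Q=[Q_1,\dots,Q_L]$, and let $A_0$ be $G^{1/2}$ with $m-d$ zero rows appended. Set
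\[
A=\big[A_0,\ (I-A_0A_0^T/L)^{1/2}Q\big].
\]
Then $AA^T=LI$. The blocks of $A^TA$ are $G$, $(I-G/L)^{1/2}A_0^TQ$ and its transpose, and $Q^TQ-Q^TA_0A_0^TQ/L$. The entries of $A_0^TQ$ tend to zero uniformly. \eop

Call the first $d$ indices the \emph{core}. For fixed $k$ we have $\delta_{4k}\le\|G-I\|+o(1)$. Moreover, $W=\mu I$ with $\mu=\lambda/(\epsilon+L)$, and $\lambda\le\epsilon+\sigma_m^2$ means $\mu\le1$. If $\mu=1$, $\epsilon>L$ and $\delta_{4k}<0.2$, all hypotheses of the three theorems in \cite{MZ} hold.

We always take $d=k+1$ and $y=Ax^\circ$, where the support of $x^\circ$ is the core. Then $f^*>0$, because $\delta_{4k}<1$. If $x$ is bounded and supported in the core, the entries of $u$ outside the core are $\mu\cdot o(1)$. The same then holds for the $\ell_1$-norm of $z$ outside the core. We write $g=A^T(y-Az)=v-z$ in the optimality conditions \eqref{kkt}, which do not require \eqref{H}.

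\subsection{An example for NTROTP}

\begin{theorem}\label{t:ex}
Let $0<\delta<1$ and $\rho<(1+\delta)/(1-\delta)^2$, and let $L\ge2$ be an integer. There is an instance with $n\ge\max\{Lm,4k\}$, $AA^T=LI$, $\delta_{4k}\le\delta$ and $f^*>0$ on which NTROTP and NSHTP, started at $x^0=0$, satisfy
\[
f(x^p)>\rho f^*\qquad\text{for all } p\ge1 .
\]
This holds for all $\epsilon>0$ and $0<\lambda\le\epsilon+\sigma_m^2$, even if they are chosen anew in every iteration.
\end{theorem}
\pf Choose $s\in(0,\delta)$ and $\alpha\in(0,1)$ so that $a=\alpha/(1-s)$ satisfies $a^2(1+s)>\rho$. Let
\[
G=\begin{pmatrix}1&-s&0&-1/k\\-s&1&0&0\\0&0&1-s&0\\-1/k&0&0&1\end{pmatrix}\oplus I_{k-3},\qquad
x^\circ=(a,a,1,\alpha k,1,\dots,1)^T ,
\]
and put $B=\{5,\dots,k+1\}$. For large $k$, $\|G-I\|\le s+1/k<\delta$. Below, $o(1)$ refers to the limit in which first $m\to\infty$ and then $k\to\infty$. All estimates are uniform in $\mu\in(0,1]$.

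Deleting entry $3$ of $x^\circ$ shows that $f^*\le1-s$. For $j\in\{1,2\}$, let $j'=3-j$, let $T_j$ be the core without $j$, and let $x^{(j)}$ minimize $f$ on $T_j$. On the core, $x^{(j)}_i=x_i^\circ-a(G^{-1})_{ij}/(G^{-1})_{jj}$. Thus
\[
x^{(j)}_{j'}=\alpha+o(1),\qquad x^{(j)}_4=\alpha k+o(1),\qquad x^{(j)}_i=1\quad(i\in B\cup\{3\}),
\]
and $f(x^{(j)})=a^2/(G^{-1})_{jj}=a^2(1-s^2)+o(1)>\rho f^*$. It remains to show that every selected set is $T_1$ or $T_2$.

\emph{The first iteration.} Here we keep $k$ large and fixed and let $m\to\infty$. On the core, $u=\mu Gx^\circ$, where
\[
Gx^\circ=(0,\ \alpha,\ 1-s,\ \alpha k-a/k,\ 1,\dots,1)^T .
\]
So NSHTP selects $T_1$. For NTROTP, suppose that $w_i<\frac12$ for some $i\in T_1$. On the core $z\ge0$, and $G$ has diagonal entries at most $1$ and off-diagonal entries at most $0$. Hence
\[
g_i\ge(Gx^\circ)_i-z_i-o(1)\ge\tfrac12(Gx^\circ)_i-o(1).
\]
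Since $|T_1|=k$, some $l\notin T_1$ has $w_l>0$. Then \eqref{kkt} gives $\mu(Gx^\circ)_ig_i\le u_lg_l=\mu\cdot o(1)$, a contradiction. Thus $z_i\ge u_i/2$ on $T_1$, and $\mathcal L_k(z)=T_1$.

\emph{Later iterations.} Let $x=x^{(j)}$. Then $u=x$ on $T_j$, and $u_j=\mu a/(G^{-1})_{jj}>0$. Since $\e_{T_j}$ is feasible, $f(z)\le f(x)$. So the core part of $z-x$ has norm bounded independently of $k$. The normal equations for $x$ give
\[
g_i=G_{ii}(1-z_i)+o(1)\quad(i\in B\cup\{3\}),\qquad g_{j'}=x_{j'}-z_{j'}+sz_j+o(1).
\]

We claim that $\nu\le o(1)$. If an index $l$ outside the core has $w_l>0$, then $\nu\le u_lg_l=o(1)$. Otherwise the numbers $1-w_i$ sum to $1$ over the core. Some $i\in B$ then has $1-w_i\le1/(k-3)$, and $\nu\le g_i=o(1)$.

Each $i\in B\cup\{3,j'\}$ has $z_i\le x_i$, and it has either $w_i=1$ or $u_ig_i\le\nu$. Since $z_j\ge0$, we get $z_i=x_i+o(1)$ in both cases. So the $k-1$ entries of $z$ on $B\cup\{3,4\}$ are at least $1-o(1)$, the entry $z_{j'}$ is $\alpha+o(1)$, and the entries outside the core are $o(1)$. Whatever $z_j$ may be, $\mathcal L_k(z)$ is $T_1$ or $T_2$. The same comparison applies to $u$, which covers NSHTP. \eop

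The example shows the effect of the constraint $w\le\e$. Dropping one of the correlated indices $1,2$ lowers the fitted coefficient of the other from $a$ to about $\alpha<1$. The bound $w_{j'}\le1$ prevents the subproblem from restoring this coefficient. Index $3$, which ought to be dropped, is therefore always kept.

\subsection{Examples for NTOT, NTROT and NTGP}

\begin{theorem}\label{t:ex2}
For $0<\delta<1$, we have $\mathcal R_{\rm NTROT}(\delta)\ge\frac54$ and $\mathcal R_{\rm NTGP}(\delta)\ge\frac{1+\delta}{1-\delta}$. As $\delta\to0$, we have $\mathcal R_{\rm NTOT}(\delta)\ge1+2\delta^2-O(\delta^3)$.
\end{theorem}
\pf We use Lemma \ref{l:frame} with $\mu=1$.

\emph{NTROT.} Let $k=1$, $G=I_2$, $x^\circ=(1,1)^T$ and $x^0=0$. If $x$ is supported in the core with entries in $[0,1]$, then $u_1=u_2=1$. Hence $f(u\otimes w)=(1-w_1)^2+(1-w_2)^2+o(1)$ uniformly on $\mathcal P$, and the optimal $w_1,w_2$ are $\frac12+o(1)$. By induction, $f_p=\frac54+o(1)$ uniformly in $p\ge1$, whereas $f^*\le1$.

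\emph{NTGP.} Let $0<s<\delta$ and $0<\alpha<1$, and put
\[
G=\operatorname{diag}(1+s,1-s,1,\dots,1),\qquad x^\circ=(\alpha,1,\dots,1)^T,\qquad x^0=(0,1,\dots,1)^T
\]
on the core, with $x^0=0$ elsewhere. Take limits as in Theorem \ref{t:ex}. On the core, $u=(\alpha(1+s),1,\dots,1)^T$ and $g_i=G_{ii}(x_i^\circ-z_i)+o(1)$. Since $f(z)\le f(x^0)$, the weights $w_1,w_2$ are bounded.

Any index outside the core gives $\nu\ge-o(1)$. Either such an index has positive weight, or some core index $i\ge3$ has $w_i\ge1-o(1)$. In both cases $\nu\le o(1)$. By \eqref{kkt}, no core weight vanishes, and $z_i=x_i^\circ+o(1)$ on the core. Thus index $1$ is dropped again and $x^0$ is a fixed point. Its ratio is at least $\alpha^2(1+s)/(1-s)$. Let $\alpha\to1$ and $s\to\delta$.

\emph{NTOT.} Let $k=1$, $s=(\delta-\delta^2)/\sqrt2$ and
\[
G=\begin{pmatrix}1-s&s\\s&1+s\end{pmatrix},\qquad x^\circ=(1,a)^T,\qquad \varphi=\frac{1-2s^2}{1+s},\qquad \varphi'=\frac{a^2(1-2s^2)}{1-s}.
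\]
Then $\|G-I\|=\sqrt2s<\delta$. The least values of $f$ on the supports $\{2\}$ and $\{1\}$ are $\varphi$ and $\varphi'$. Define $a>0$ by $\varphi'=\varphi(1-4s^2+Cs^3)$, where $C$ is a large constant and $s\le4/C$. Then $a=1+O(s)$ with a constant independent of $C$.

Start at the minimizer $x^0$ on $\{2\}$. On the core, $u=(\varphi,x_2^0)^T$. Keeping index $2$ gives the value $\varphi$. Keeping index $1$ gives
\[
\varphi'+(1-s)\Big(1+\frac{as}{1-s}-\varphi\Big)^2=\varphi'+4s^2+O(s^3)>\varphi
\]
if $C$ is large enough. Keeping any other index gives $\|y\|^2+o(1)>\varphi$. So $x^0$ is a fixed point, with ratio at least $\varphi/\varphi'\ge1+2\delta^2-O(\delta^3)$. \eop

\subsection{Polynomial-time algorithms}

We finally show that no efficient replacement for the subproblem can improve the coefficient $2$ of NTGP, unless P $=$ NP. Auxiliary symbols in this subsection are independent of those above.

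A Smooth Label Cover instance consists of a regular graph on $N$ vertices, a label set $[L]=\{1,\dots,L\}$, and a map $\pi_{ev}:[L]\to[L']$ for each edge $e$ and endpoint $v$. A labeling satisfies $e$ if the labels of its two endpoints have the same image. We use the following result of \cite{GRSW}, in the form of \cite[Theorem 2.1]{BRS}.

\begin{lemma}\label{l:slc}
For all $\zeta,\vartheta>0$ there are integers $L,L'$, and an integer $d$ depending only on $\zeta$, for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies less than a fraction $\zeta$ of them. The instances have these properties:
\begin{itemize}
\item Every fiber of every $\pi_{ev}$ has at most $d$ elements.
\item For each vertex $v$, any two distinct labels have the same image under $\pi_{ev}$ for at most a fraction $\vartheta$ of the edges at $v$.
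\item Any fraction $\eta$ of the vertices spans at least a fraction $\eta^2/2$ of the edges.
\end{itemize}
\end{lemma}

In the next proof, the linear constraints and the decoding follow \cite[Section 3]{BRS}. We combine them with an embedding that uses many different biases at once.

\begin{lemma}\label{l:gap}
Fix an integer $\ell\ge100$. Given a rational orthogonal projector $\Pi\in\mathbb Q^{n\times n}$ and an integer $0<s<n$, it is NP-hard to distinguish the following cases:

\emph{(a)} some $s$-set $Z$ has $\|(I-\Pi)\e_Z\|^2\le s/\ell$;

\emph{(b)} every $s$-set $Z$ has $\|\Pi\e_Z\|^2\le s/\ell$.
\end{lemma}
\pf Let $Q_j=\ell^{6j}$ for $1\le j\le\ell^2$. Define, in this order,
\[
\Lambda=\ell^2Q_{\ell^2},\quad \eta=\frac1{\ell^2\Lambda},\quad r=\ell^{-2},\quad D=\frac{4\Lambda}{r^2},\quad \zeta=\frac{\eta^2}{4D^2},\quad \vartheta=\frac{\eta^2}{4(4d^2D)^2},
\]
where $d=d(\zeta)$. Take an instance from Lemma \ref{l:slc}.

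\emph{Construction.} Put $M=Q_{\ell^2}^{L-1}$. Let $\Omega_j$ consist of $M/Q_j^{L-1}$ copies of $[Q_j]^L$, so that $|\Omega_j|=MQ_j$. Let $\Omega$ be the disjoint union of the $\Omega_j$. For $\beta\in\mathbb R^L$ define
\[
\psi_\beta(z)=\sum_{a=1}^L\beta(a)\big(\mathbf 1[z_a=1]-1/Q_j\big),\qquad z\in\Omega_j .
\]
Let $n=N|\Omega|$ and $s=NM\ell^2$. Let $\Pi$ project onto the subspace of vectors $\psi=(\psi_{\beta_v})_v$ with
\begin{equation}\label{cons}
\sum_{a:\,\pi_{ev}(a)=i}\beta_v(a)=\sum_{a:\,\pi_{ev'}(a)=i}\beta_{v'}(a)\qquad\text{for all } e=\{v,v'\},\ i\in[L'].
\end{equation}
This projector is rational and computable in polynomial time.

\emph{Satisfiable instances.} If the labeling $(a_v)$ satisfies all edges, let $\beta_v$ be the unit vector of $a_v$, and let $Z=\{(v,z):z_{a_v}=1\}$. Then \eqref{cons} holds, $|Z|=s$, and $\|\e_Z-\psi\|^2=NM\sum_j1/Q_j\le s/\ell$. This is (a).

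\emph{Unsatisfiable instances.} Suppose that every labeling satisfies less than a fraction $\zeta$ of the edges. Take $(\beta_v)$ satisfying \eqref{cons} with $\sum_v\|\beta_v\|^2=N$. Call $v$ \emph{heavy} if $\|\beta_v\|^2<\Lambda$ and $\|\beta_v\|_\infty>r$. We claim that fewer than $\eta N$ vertices are heavy.

Suppose not. For heavy $v$, the sets
\[
\mathcal A_v=\{a:|\beta_v(a)|\ge r/2\},\qquad \mathcal B_v=\{a:|\beta_v(a)|\ge r/(4d)\}
\]
have at most $D$ and $4d^2D$ elements. The fraction of edges $e$ with a heavy endpoint $v$ at which $\pi_{ev}$ is not injective on $\mathcal B_v$ is at most $\vartheta(4d^2D)^2=\eta^2/4$. So at least a fraction $\eta^2/4$ of the edges $\{v,v'\}$ have two heavy endpoints and are injective at both.

On such an edge, consider the fiber containing a largest entry of $\beta_v$. Its sum has magnitude at least $3r/4$. By \eqref{cons}, the corresponding fiber at $v'$ contains an entry of magnitude at least $r/2$. Independent uniform labels from the sets $\mathcal A_v$ therefore satisfy the edge with probability at least $D^{-2}$. The expected fraction of satisfied edges is at least $\zeta$, which is a contradiction.

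Next fix $\beta$. Independence of the coordinates of $z$ gives
\[
\tfrac12M\|\beta\|^2\le\sum_{\Omega_j}\psi_\beta^2\le M\|\beta\|^2,\qquad
\sum_{\Omega_j}\psi_\beta^4\le M\|\beta\|^2\big(3\|\beta\|^2/Q_j+\|\beta\|_\infty^2\big).
\]
Let $I_j$ be the sum of $|\psi_\beta|$ over the points of $\Omega_j$ where $|\psi_\beta|>1/\ell$. We have three bounds.
\begin{itemize}
\item Always $I_j\le M\ell\|\beta\|^2$, by the second moment.
\item If $\|\beta\|^2\ge\ell^2Q_j$, then $I_j\le M\|\beta\|\sqrt{Q_j}\le M\|\beta\|^2/\ell$, by Cauchy--Schwarz.
\item If $\|\beta\|^2\le\ell^{-4}Q_j$ and $\|\beta\|_\infty\le r$, then $I_j\le\ell^3\sum_{\Omega_j}\psi_\beta^4\le4M\|\beta\|^2/\ell$.
\end{itemize}
The intervals $(\ell^{-4}Q_j,\ell^2Q_j)$ are disjoint. At a vertex that is not heavy, the last two bounds thus cover all but at most one $j$, and $\sum_jI_j\le5M\ell\|\beta_v\|^2$. At a heavy vertex, $\sum_jI_j\le M\ell^3\Lambda$. Hence every $s$-set $Z$ satisfies
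\[
|\ip{\psi}{\e_Z}|\le s/\ell+5M\ell N+\eta NM\ell^3\Lambda=7s/\ell .
\]
Since $\|\psi\|^2\ge s/2$, we obtain $\|\Pi\e_Z\|^2\le98s/\ell^2\le s/\ell$. This is (b). \eop

\begin{theorem}\label{t:np}
Fix $0<\delta<1$ and $1\le\rho<(1+\delta)/(1-\delta)$. It is NP-hard to find a $k$-sparse $x$ with $f(x)\le\rho f^*$ on rational instances with $m<n$, $n\ge4k$, $\delta_{4k}\le\delta$ and $f^*>0$.
\end{theorem}
\pf Choose positive rationals with $1-\delta\le\alpha^2<\beta^2\le1+\delta$ and $\beta^2/\alpha^2>\rho$. In the spirit of \cite{LMW}, we turn the gap for sets of one fixed size into a least-squares gap. Given $(\Pi,s)$ from Lemma \ref{l:gap}, put
\[
A=\alpha\Pi+\beta(I-\Pi),\qquad y=A\e,\qquad k=n-s .
\]
Then $f^*>0$. In case (a), $f^*\le f(\e-\e_Z)\le s(\alpha^2+\beta^2/\ell)$. In case (b), any $k$-sparse $x$ vanishes on some $s$-set $Z$, so
\[
s^2=\ip{A(\e-x)}{A^{-1}\e_Z}^2\le f(x)\,s\,(\beta^{-2}+\alpha^{-2}/\ell).
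\]
For large $\ell$, the two bounds on $f^*$ differ by a factor greater than $\rho$.

To make the matrix wide, replace $A$ by $\operatorname{diag}(A,A')$ and append zeros to $y$. This does not change $f^*$. Following DeVore \cite{DeV}, let the columns of $A'$ be the indicator vectors, divided by $\sqrt P$, of the graphs of all polynomials of degree at most two over a field with $P=4^j$ elements. Then $A'$ is a rational $P^2\times P^3$ matrix with unit columns and pairwise inner products in $[0,2/P]$. The least such $P\ge8k/\delta$ gives an instance of polynomial size with all the stated properties. \eop

\section{Conclusion}

For small $\delta_{4k}$ and a preconditioner close to the identity, we have determined the leading term of the worst-case excess residual of the three algorithms in \cite{MZ}. NTOT is accurate to second order, NTROT has a constant bias, and NTROTP has the same first-order coefficient $3$ as hard thresholding pursuit. Removing the upper bounds on the weights gives the coefficient $2$, which is optimal in polynomial time unless P $=$ NP.

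These are worst-case statements and do not conflict with the simulations on random signals in \cite{MZ}. Our upper bounds use $\delta_{4k}$ and an unspecified small constant $\gamma_0$, so they do not enlarge the recovery regions proved there. We leave open the exact ratios at fixed $\delta$, and the coefficient for the upper limit of the residuals of NTROTP.

\begin{thebibliography}{99}
\bibitem{AFS} A. Argyriou, R. Foygel, N. Srebro: Sparse prediction with the $k$-support norm. NIPS (2012)
\bibitem{AS} K. Axiotis, M. Sviridenko: Sparse convex optimization via adaptively regularized hard thresholding. J. Mach. Learn. Res. 22 (2021)
\bibitem{BD} T. Blumensath, M. E. Davies: Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal. 27, 265--274 (2009)
\bibitem{Bre} L. Breiman: Better subset regression using the nonnegative garrote. Technometrics 37, 373--384 (1995)
\bibitem{BRS} J. Bri\"et, O. Regev, R. Saket: Tight hardness of the non-commutative Grothendieck problem. arXiv:1412.4413
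\bibitem{CZ} T. T. Cai, A. Zhang: Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans. Inform. Theory 60, 122--132 (2014)
\bibitem{CT} E. J. Cand\`es, T. Tao: Decoding by linear programming. IEEE Trans. Inform. Theory 51, 4203--4215 (2005)
\bibitem{DK} A. Das, D. Kempe: Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. ICML (2011)
\bibitem{DeV} R. A. DeVore: Deterministic constructions of compressed sensing matrices. J. Complexity 23, 918--925 (2007)
\bibitem{FKT} D. Foster, H. Karloff, J. Thaler: Variable selection is hard. COLT (2015)
\bibitem{Fou} S. Foucart: Hard thresholding pursuit: an algorithm for compressive sensing. SIAM J. Numer. Anal. 49, 2543--2563 (2011)
\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket, Y. Wu: Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. Algorithms 12 (2016)
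\bibitem{LMW} H. Lin, V. Mirrokni, D. P. Woodruff: The condition-number barrier in sparse least squares. arXiv:2608.02588 (2026)
\bibitem{LB} H. Liu, R. F. Barber: Between hard and soft thresholding: optimal iterative thresholding algorithms. Inf. Inference 9, 899--933 (2020)
\bibitem{MZ0} N. Meng, Y.-B. Zhao: Newton-step-based hard thresholding algorithms for sparse signal recovery. IEEE Trans. Signal Process. 68 (2020). arXiv:2001.07181
\bibitem{MZ} N. Meng, Y.-B. Zhao: Newton-type optimal thresholding algorithms for sparse optimization problems. J. Oper. Res. Soc. China 10, 447--469 (2022). arXiv:2104.02371
\bibitem{Nat} B. K. Natarajan: Sparse approximate solutions to linear systems. SIAM J. Comput. 24, 227--234 (1995)
\bibitem{Zhao} Y.-B. Zhao: Optimal $k$-thresholding algorithms for sparse optimization problems. SIAM J. Optim. 30, 31--55 (2020)
\bibitem{ZL} Y.-B. Zhao, Z.-Q. Luo: Analysis of optimal thresholding algorithms for compressed sensing. Signal Process. 187 (2021). arXiv:1912.10258
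\end{thebibliography}

\end{document}
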